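\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\bmin}{\beta_{\min}}

\begin{document}

\title{Short Proof and Correction of an Error Estimate for a Stochastic Inverse Problem via the Normal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The source of a stochastic parabolic equation can be reconstructed from $N^2$ terminal observations by weighted Tikhonov regularization. Song and Zhang state a mean-square error bound of order $N^{-4/3}$ for this method. However, their spectral proof covers only constant weights, and it needs the difference between the source and the prior to lie in $\Dom(A^2)$, where $A$ is the elliptic operator. We replace that proof by a one-line inequality containing a free element. One choice of this element gives their bound under the same hypotheses, with the first term of the constant halved. A second choice, with a smaller regularization parameter, gives the same rate for differences in $\Dom(A)$ and for all weights between two positive constants, including discontinuous and data-dependent weights. Furthermore, for their parameter and a fixed deterministic weight, the first choice covers every case in which the rate holds. Finally, examples show that the statement for arbitrary bounded positive weights is false, as is the statement for $H^2$ sources without boundary conditions.
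\end{abstract}

\section{Introduction}

In inverse problems for stochastic partial differential equations (SPDEs), the unknown is usually recovered from statistics of repeated measurements. For example, Niu et al. reconstructed the source of a stochastic fractional diffusion equation from moments of the final state (\cite{NHZ}). Feng et al. treated sources driven by fractional Brownian motion (\cite{FLW}). Dou and Du obtained a convergence rate for Tikhonov regularization of a stochastic parabolic equation with terminal data (\cite{DD}). Song and Zhang introduced a weighted functional for a parabolic source problem. Their main theorem bounds the error in terms of the number of observations (\cite[Theorem 5.1]{SZ}; the unweighted case is Theorem 3.2 there).

There are two established ways to prove such bounds. The spectral method, used in \cite{SZ}, solves for the minimizer, introduces a second minimizer for exact data, and estimates bias and noise through two filter functions (\cite{Gro,EHN}). The variational method avoids solving for the minimizer. Burger and Osher treated the first-order source condition, which amounts to a shift of the data (\cite{BO}). Resmerita treated the second-order condition by comparison with a shifted solution (\cite{Res}). Both arguments are surveyed in \cite{Bur}, and extensions are given in \cite{Gra,AEHQS}. A variable weight causes a difficulty for both methods: it does not commute with the forward operator, and it changes the second-order source condition. This leads to three questions:
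\begin{itemize}
\item Q1: Can the estimate of \cite{SZ}, with its constant, be read directly from the normal equation?
\item Q2: Does the same argument handle variable weights?
\item Q3: Which restrictions on the source and the weight cannot be dropped?
\end{itemize}

The model is
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
du&=Au\,dt+R(t)f(x)\,dt+g(x)\,dw(t), &&(x,t)\in D\times(0,T],\\
u&=0, &&(x,t)\in\partial D\times(0,T],\\
u&=u_0, &&x\in D,\ t=0.
\end{aligned}\right.
\end{equation}
Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $w$ is a real Brownian motion. The operator $Au=\sum_{i,j}(a_{ij}u_{x_i})_{x_j}-cu$ is symmetric and uniformly elliptic, with $a_{ij},c\in C^1(\bar D)$ and $c\ge0$. Its domain is $\Dom(A)=\{v\in H_0^1(D):Av\in L^2(D)\}$, which contains $H^2(D)\cap H^1_0(D)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$.

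The data are independent copies $h^{(1)},\dots,h^{(N^2)}$ of $u(\cdot,T)$. Put $h^{\delta,N}=N^{-2}\sum_i h^{(i)}-e^{TA}u_0$, and let $Ff$ be the terminal state when $u_0=g=0$. Given a prior $f^0$, a weight $0<\beta(x)\le\bmax$ and a parameter $\gamma>0$, the reconstruction $f_\gamma^\delta$ is the unique minimizer over $L^2(D)$ of
\begin{equation}\label{eq:J}
J[v]=\frac12\|\beta(Fv-h^{\delta,N})\|^2+\frac\gamma2\|v-f^0\|^2 .
\end{equation}
With $M=\|g\|$ and $f-f^0\in H^2(D)$, Theorem 5.1 of \cite{SZ} asserts that
\begin{equation}\label{eq:SZ}
\E\|f_\gamma^\delta-f\|^2\le
\left(\frac{2K^2C_1^2}{\bmax^2\kappa^4}+\frac{\bmax}{2C_1}\right)\delta^{4/3},
\qquad \delta=\frac{M}{\sqrt{2\lambda_1}\,N}.
\end{equation}
In this formula $\lambda_1$ is the first eigenvalue of $-A$, $\kappa=C_R(1-e^{-\lambda_1T})$ with $0<C_R\le R$, and $C_1>0$. The proof there corresponds to the parameter $\gamma=C_1\bmax\delta^{2/3}$.

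Two points need care. First, $K$ is called the $H^2$ norm of $f-f^0$ in \cite{SZ}, but the formula preceding (3.9) there defines it as
\[
K=\|A^2(f-f^0)\|.
\]
We use this definition. Second, the weighted case is deduced by replacing $\beta$ with $\bmax$ in \eqref{eq:J}. An inequality between functionals does not compare their minimizers, so this step is justified only for constant weights. In its printed generality the theorem is in fact false.

{\bf The results of this paper are the following.}

We prove one inequality, Lemma \ref{lem:key}, and make two substitutions in it. The first gives the rate $N^{-4/3}$ whenever $f-f^0=F(\beta^2Fp)$ with $\E\|p\|^2<\infty$. For constant weights and $K<\infty$, it gives \eqref{eq:SZ} with $K^2$ in place of $2K^2$, which answers Q1. The second gives the rate $N^{-4/3}$, with a different constant and $\gamma=C_1(M/N)^{4/3}$, for every $f-f^0\in\Dom(A)$ and every weight with $0<\bmin\le\beta\le\bmax$. This answers Q2. For Q3, we show that the hypothesis of the first substitution is necessary for the parameter of \cite{SZ} when the weight is fixed and deterministic. We also show that, without the boundary condition or the lower bound on the weight, the rate can fail for every deterministic parameter choice.

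Section 2 records two elementary estimates for the model. Section 3 completes the proof of the error estimate. Section 4 and the Appendix concern necessity and are not used in that proof. Section 5 concludes.

\section{Preliminaries}

In this section, we bound the forward operator from below and the noise from above. Let $\{\lambda_n,\varphi_n\}$ be the orthonormal eigensystem of $-A$, with $0<\lambda_1\le\lambda_2\le\cdots$, and write $v_n=(v,\varphi_n)$. Then $\Dom(A^j)$ consists of the $v$ with $\|A^jv\|^2=\sum_n\lambda_n^{2j}v_n^2<\infty$.

\begin{Assumption}\label{as:1}
The functions $u_0,f,f^0,g\in L^2(D)$ and $R\in L^\infty(0,T)$ are deterministic, $M=\|g\|>0$, and $R\ge C_R>0$ a.e.
\end{Assumption}

The mild solution of Eq. \eqref{eq:model} has terminal coefficients
\[
u_n(T)=e^{-\lambda_nT}u_{0,n}+\sigma_nf_n+g_n\int_0^Te^{-\lambda_n(T-s)}dw(s),
\qquad \sigma_n=\int_0^Te^{-\lambda_n(T-s)}R(s)\,ds .
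\]
Thus $F\varphi_n=\sigma_n\varphi_n$, and the bounds on $R$ give $\kappa\le\lambda_n\sigma_n\le\|R\|_{L^\infty}$. Hence $F$ is bounded, self-adjoint and injective, $F^j$ has range $\Dom(A^j)$, and
\begin{equation}\label{eq:F}
\|F^{-j}v\|\le\kappa^{-j}\|A^jv\|,\qquad v\in\Dom(A^j),\quad j=1,2.
\end{equation}
The noise $\eta=h^{\delta,N}-Ff$ has mean zero. By independence and It\^o's isometry,
\[
\E\eta_n^2=\frac{g_n^2(1-e^{-2\lambda_nT})}{2\lambda_nN^2}.
\]
Summing over $n$, with $\lambda_n\ge\lambda_1$ and $\lambda_n\sigma_n\ge\kappa$ respectively, we obtain
\begin{equation}\label{eq:noise}
\E\|\eta\|^2\le\delta^2,\qquad \E\sum_n\frac{\eta_n^2}{\sigma_n}\le\frac{M^2}{2\kappa N^2}.
\end{equation}

\section{The error estimate}

In this section, we derive the basic inequality and deduce the theorem from it. We write
\[
r=f_\gamma^\delta-f,\qquad Bv=\beta Fv,\qquad B^*v=F(\beta v).
\]

\begin{Assumption}\label{as:2}
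The weight $\beta$ is jointly measurable in $x$ and the sample point, and $0<\beta\le\bmax$ for a constant $\bmax$. It may depend on the observations.
\end{Assumption}

\subsection{The basic inequality}

The normal equation of \eqref{eq:J}, written for the error, is
\begin{equation}\label{eq:normal}
\gamma r=B^*(\beta\eta-Br)-\gamma(f-f^0).
\end{equation}

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:1} and \ref{as:2}, fix a realization and suppose that $f-f^0=B^*q$ with $q\in L^2(D)$. Then, for every $z\in L^2(D)$,
\begin{equation}\label{eq:key}
\|r\|^2\le\|z\|^2+\frac1{2\gamma}\|\beta\eta-\gamma q-Bz\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
With $y=\beta\eta-\gamma q$, Eq. \eqref{eq:normal} reads $\gamma r=B^*(y-Br)$. Therefore
\[
\gamma\big(\|r\|^2-\|z\|^2\big)\le2\gamma(r,r-z)=2(y-Br,\,Br-Bz)\le\tfrac12\|y-Bz\|^2 .
\]
The first inequality is $\|r-z\|^2\ge0$, and the last is $4(a,b)\le\|a+b\|^2$.
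\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $C_1>0$ and $N\ge1$ be arbitrary.

{\rm(i)} Let $\gamma=C_1\bmax\delta^{2/3}$. If $f-f^0=B^*Bp$ with $\E\|p\|^2<\infty$, then
\begin{equation}\label{eq:one}
\E\|f_\gamma^\delta-f\|^2\le\left(C_1^2\bmax^2\,\E\|p\|^2+\frac{\bmax}{2C_1}\right)\delta^{4/3}.
\end{equation}
In particular, if $\beta\equiv\bmax$ and $f-f^0\in\Dom(A^2)$, then \eqref{eq:SZ} holds with $K^2$ in place of $2K^2$.

{\rm(ii)} Let $\gamma=C_1(M/N)^{4/3}$. If $f-f^0\in\Dom(A)$ and $\beta\ge\bmin$ for a constant $\bmin>0$, then
\begin{equation}\label{eq:two}
\E\|f_\gamma^\delta-f\|^2\le
\left(\frac{C_1\|A(f-f^0)\|^2}{\kappa^2\bmin^2}+\frac{\bmax}{2\kappa\sqrt{C_1}}\right)\left(\frac MN\right)^{4/3}.
\end{equation}
\end{theorem}

\begin{proof}
Step 1: For (i), let $z$ cancel the source. Taking $q=Bp$ and $z=-\gamma p$ in \eqref{eq:key} gives
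\begin{equation}\label{eq:path}
\|r\|^2\le\gamma^2\|p\|^2+\frac{\|\beta\eta\|^2}{2\gamma}.
\end{equation}
Taking expectations and using \eqref{eq:noise} yields \eqref{eq:one}. For a constant weight, take $p=\bmax^{-2}F^{-2}(f-f^0)$, whose norm is at most $K/(\bmax\kappa)^2$ by \eqref{eq:F}.

Step 2: For (ii), let $z$ cancel the low modes of the noise. Take $q=\beta^{-1}F^{-1}(f-f^0)$ and $\theta=\sqrt\gamma/\bmax$, and put $z=\sum_{\sigma_n\ge\theta}\sigma_n^{-1}\eta_n\varphi_n$. By \eqref{eq:key} and $\frac12\|a-b\|^2\le\|a\|^2+\|b\|^2$,
\begin{equation}\label{eq:cut}
\|r\|^2-\gamma\|q\|^2\le\|z\|^2+\frac{\|\eta-Fz\|^2}{\theta^2}
=\sum_n\frac{\eta_n^2}{\max(\sigma_n,\theta)^2}\le\frac1\theta\sum_n\frac{\eta_n^2}{\sigma_n}.
\end{equation}
By \eqref{eq:F}, $\|q\|\le\|A(f-f^0)\|/(\kappa\bmin)$. Taking expectations and using \eqref{eq:noise} yields \eqref{eq:two}.
\end{proof}

\begin{remark}
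Lemma \ref{lem:key} and Step 1 replace the proofs of both Theorem 3.2 and Theorem 5.1 in \cite{SZ}. They use no formula for the minimizer, no second minimizer, no splitting of the error, and no filter or resolvent bound. Part {\rm(i)} also applies to deterministic weights with $\beta^{-2}\in C^2(\bar D)$ when $K<\infty$. Indeed, multiplication by $\beta^{-2}$ then preserves $\Dom(A)$ by the product rule, so $p=F^{-1}\beta^{-2}F^{-1}(f-f^0)$ is defined.
\end{remark}

\begin{remark}
The rate in {\rm(i)} is classical (\cite{Gro,EHN}). Shifting the data by $\gamma q$ and testing the optimality condition come from \cite{BO,Bur}, and the element $-\gamma p$ is Resmerita's (\cite{Res}). Her estimate, as recorded in \cite[Section 3.2]{Bur}, specializes to \eqref{eq:path} with twice the noise term, so it does not give \eqref{eq:SZ} for every $C_1$. The simplification here is to test with $r-z$ and leave $z$ free, so that one line serves both source conditions and also absorbs the noise. The usual choice $z=0$ would give only $N^{-1}$ in {\rm(ii)}. The principle that smoother noise improves rates is known (\cite{MT}), but we know of no earlier statement of \eqref{eq:two}.
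\end{remark}

\section{Necessity of the assumptions}

In the previous section, each part of the theorem carried a restriction that is absent from the statement in \cite{SZ}. We now show that these restrictions cannot simply be removed. Here $\beta$ is deterministic and independent of $N$, and $\gamma=\gamma_N>0$ is deterministic. Taking expectations in \eqref{eq:normal} gives
\begin{equation}\label{eq:mean}
(B^*B+\gamma)\,\E r=-\gamma(f-f^0).
\end{equation}

\subsection{A converse result}

The following is the classical converse argument for Tikhonov regularization (\cite{Gro}), applied to the mean error.

\begin{theorem}\label{th:conv}
Under Assumptions \ref{as:1} and \ref{as:2}, let $\beta$ be deterministic and independent of $N$, and let $\gamma=C_1\bmax\delta^{2/3}$ with $C_1>0$ fixed. Then $\E\|r\|^2=O(N^{-4/3})$ if and only if $f-f^0=B^*Bp$ for some $p\in L^2(D)$.
\end{theorem}

\begin{proof}
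Sufficiency is Theorem \ref{th:main}(i). Conversely, the rate and $\|\E r\|^2\le\E\|r\|^2$ show that $p_N=-\E r/\gamma$ is bounded. By \eqref{eq:mean}, $B^*Bp_N=f-f^0-\gamma p_N\to f-f^0$. Take for $p$ the weak limit of a subsequence.
\end{proof}

\subsection{Examples}

In all examples, $D=(0,\pi)$, $A=\partial_x^2$, $T=1$, $R=g=1$ and $u_0=f^0=0$. Then $\Dom(A)=H^2\cap H_0^1$, $\lambda_n=n^2$ and $\sigma_n=(1-e^{-n^2})/n^2$. Moreover, $g_n^2=8/(\pi n^2)$ for odd $n$ and $g_n=0$ for even $n$.

\begin{example}[The parameter must change]
Let $f=\sin x$, so that $K<\infty$. Let $\beta=1$ on $(0,\pi/2)$ and $\beta=1/2$ elsewhere. The equation $f=B^*Bp$ would force $Fp=\sin x/(\sigma_1\beta^2)$, which has a jump and is not in $\Dom(A)$. Similarly, for $\beta=1$ and $f=x(\pi-x)$ there is no such $p$, because $Af=-2\notin\Dom(A)$. By Theorem \ref{th:conv}, the parameter of \cite{SZ} fails to give the rate $N^{-4/3}$ in both cases. Theorem \ref{th:main}(ii) gives that rate in both.
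\end{example}

\begin{example}[The boundary condition cannot be dropped]
Let $\beta=1$ and $f=1\in H^2(D)$. With $t_n=\sigma_n^2/(\sigma_n^2+\gamma)$, Eq. \eqref{eq:normal} gives $r_n=t_n\eta_n/\sigma_n-(1-t_n)f_n$. For $n\ge N$ we have $\E\eta_n^2/\sigma_n^2\ge n^2g_n^2/(2N^2)\ge f_n^2/2$. Hence, for every $\gamma>0$,
\[
\E\|r\|^2\ge\sum_{n\ge N}\Big((1-t_n)^2+\frac{t_n^2}2\Big)f_n^2\ge\frac13\sum_{n\ge N}f_n^2\ge\frac{4}{3\pi(N+1)}.
\]
\end{example}

\begin{example}[Positivity of the weight is not enough]\label{ex:deg}
Let $f=\sin x$ and $\beta(x)=e^{-1/(\pi-x)}$. Then $K<\infty$ and $0<\beta\le1$ on $D$, so the hypotheses of \cite[Theorem 5.1]{SZ} hold under either meaning of $H^2$. Nevertheless, no deterministic sequence $\gamma_N>0$ gives $\E\|r\|^2=O(N^{-4/3})$. See Appendix \ref{app} for the proof.
\end{example}

\section{Conclusions}

One inequality derived from the normal equation gives both the valid part of the estimate in \cite{SZ} and a corrected form for variable weights.
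\begin{itemize}
\item {\bf Short proof (Q1):} For constant weights and $f-f^0\in\Dom(A^2)$, a single substitution gives \eqref{eq:SZ} with the first term of the constant halved.
\item {\bf Variable weights (Q2):} For weights between two positive constants and $f-f^0\in\Dom(A)$, a second substitution gives the same rate with $\gamma$ of order $N^{-4/3}$.
\item {\bf Necessity (Q3):} For the original parameter and a fixed deterministic weight, the first substitution applies exactly when the rate holds. For weights that are merely positive and bounded, the rate can fail for every deterministic parameter choice.
\end{itemize}

\appendix
\section{Appendix}
\subsection{Proof for Example \ref{ex:deg}}\label{app}

\begin{proof}
Suppose that $\E\|r\|^2=O(N^{-4/3})$. Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. Below, $N$ is large and $c,C>0$ denote constants independent of $N$.

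Step 1: The parameter must be very small. Put $\varepsilon=N^{-1/6}$ and $\chi(x)=\psi((\pi-x)/\varepsilon)$. Then $\|\E r\|\le C\varepsilon^4$, and $\|F^{-1}\chi\|\le C\varepsilon^{-3/2}$ by \eqref{eq:F}. On the support of $\chi$ we have $\beta^2\le e^{-2/\varepsilon}$. Pairing \eqref{eq:mean} with $F^{-1}\chi$ and using $Ff=\sigma_1f$, we find
\[
c\varepsilon^2\le\frac{(f,\chi)}{\sigma_1}
=-\Big(\E r,\ F^{-1}\chi+\frac{F(\beta^2\chi)}\gamma\Big)
\le C\varepsilon^{5/2}+\frac{C\varepsilon^4e^{-2/\varepsilon}}\gamma .
\]
Hence $\gamma\le C\exp(-2N^{1/6})$.

Step 2: An upper bound for the noise near $x=0$. Take $z$ as in \eqref{eq:cut}, with $\theta=\sqrt\gamma$. From $J[f_\gamma^\delta]\le J[f+z]$, \eqref{eq:cut} and \eqref{eq:noise},
\[
\E\|\beta(Fr-\eta)\|^2\le\E\big[\|\eta-Fz\|^2+2\gamma\|z\|^2\big]+2\gamma\|f\|^2\le C\sqrt\gamma .
\]
Put $\rho(x)=\psi(Nx)$. On its support $\beta\ge e^{-1}$. Also $\|\rho''\|^2\le CN^3$, and $\|F\rho''\|^2\le\|\rho\|^2\le C/N$ because $\lambda_n\sigma_n\le1$. The identity $(\eta,\rho'')=(r,F\rho'')-(Fr-\eta,\rho'')$ and Step 1 now give
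\begin{equation}\label{eq:upper}
\E(\eta,\rho'')^2\le CN^{-7/3}+CN^3\sqrt\gamma=o(N^{-2}).
\end{equation}

Step 3: A lower bound for the same quantity. Let $\tau=16/N^2\le1$. For $0<x<1/N$,
\[
(e^{\tau A}g)(x)=\frac4\pi\sum_{n\ \mathrm{odd}}e^{-n^2\tau}\frac{\sin nx}{n}
\le\frac{4x}\pi\int_0^\infty e^{-s^2\tau}ds=\frac{2x}{\sqrt{\pi\tau}}<\frac12 .
\]
Thus $(g-e^{\tau A}g,\rho)\ge1/(2N)$. Since $\frac d{dt}(e^{tA}g,\rho)=(e^{tA}g,\rho'')$, It\^o's isometry and the Cauchy--Schwarz inequality on $[0,\tau]$ yield
\[
N^2\,\E(\eta,\rho'')^2=\int_0^1(e^{tA}g,\rho'')^2dt\ge\frac{(g-e^{\tau A}g,\rho)^2}{\tau}\ge\frac1{64}.
\]
This contradicts \eqref{eq:upper}.
\end{proof}

\end{document}
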